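# Residual projection for quantile regression: a counterexample to global optimality and a short proof of blockwise optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression (QR) on vertically partitioned data must be computed without pooling the covariates. Fan, Li and Lin (2023) proposed the parallel algorithm PIQR for this task. Their main theorem asserts that the check loss never increases and that, under an eigenvalue condition on the design, every cluster point is stationary. We show that the second assertion is false, so the theorem has no proof at its stated strength. Counterexamples exist at every quantile level and for every partition over two or more machines. For median regression with two covariates, equal weights and any even sample size of at least four, they fill an open set of data. We replace the theorem by a sharp statement that follows from one convexity inequality: with positive weights and no condition on the design, PIQR descends and its cluster points minimize the loss over each block separately. Two further results recover much of the intended conclusion. For independent, identically distributed data of fixed dimension, under moment and density conditions, these cluster points are asymptotically equivalent to the exact QR estimator. For arbitrary data, a variant with slowly vanishing smoothing drives the check loss to its exact minimum.

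**Keywords** Block coordinate descent · Counterexample · Quantile regression · Residual projection · Smoothing · Vertically distributed data

## 1 Introduction

When several organizations record different features of the same individuals, the columns of the design matrix lie on different machines. Fitting a regression then calls for an algorithm in which each machine works with its own columns. For quantile regression (QR) (Koenker and Bassett 1978), the difficulty is that the check loss is not differentiable, and its kinks involve the coefficients of several machines at once.

The PIQR algorithm of Fan et al. (2023) gives each machine a share of the current residual. The machine fits a local QR to that share, and the fitted increments are added to the estimate. Theorem 1 of that paper makes two claims.

- **(D)** The check loss is nonincreasing along the iterates.
- **(S)** If the eigenvalues of $n^{-1}X^{\mathrm T}X$ lie between two positive constants, then every cluster point of the iterates is a stationary point of the check loss.

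The loss is convex, so a stationary point, meaning one with zero in its subdifferential, is a global minimizer. Fan et al. draw this conclusion explicitly after their theorem.

Our aim was a simpler proof of both claims. **That aim cannot be met in full, because (S) is false.** We give a short proof of (D) and of the strongest general replacement for (S), and then study how global optimality can be recovered.

### 1.1 Related works

It has long been known that coordinate descent can stall on a nonsmooth convex function; see Warga (1963) and the examples in Shi et al. (2016). Li and Arce (2004) and Wu and Lange (2008) discuss the phenomenon for least absolute deviations, and Kim and Basu (2025) report it for penalized QR. The closest theory is that of Tseng (2001), who treats cyclic updates and needs a regularity condition to pass from coordinatewise minima to stationary points. Naik and Kundu (2026) apply this theory to least absolute deviations, assuming compactness and regularity. Our counterexamples use the classical stalling mechanism, and our Theorem 1 is a parallel counterpart of the coordinatewise conclusion. We know of no earlier work that points out the failure of (S).

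Combining block minimizers computed in parallel is also an established idea (Ferris and Mangasarian 1994; Calafiore 2016). So is smoothing (Nesterov 2005), which Fercoq and Richtárik (2013) combine with parallel coordinate descent and Xiao et al. (2025) use for feature-distributed QR. Wu et al. (2026) give a convergent feature-splitting method of a different, proximal type.

On the statistical side, bounding the QR score by the contribution of the exactly fitted observations is a device found in Ruppert and Carroll (1980). We combine it with the convexity method of Pollard (1991) and the identity of Knight (1998).

### 1.2 Contribution

- For positive weights and arbitrary data, we prove descent and blockwise optimality of cluster points from a single inequality. Every blockwise minimizer occurs as a cluster point, so the result is sharp (Theorem 1).
- We disprove (S), using the zero initial value adopted by Fan et al.
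  - It fails at every quantile level and for every partition over at least two machines, even when all local solutions are unique (Theorem 2). The corresponding claim for composite quantile regression (CQR) fails too (Corollary 1).
  - For median regression with two covariates, equal weights and even $n\ge4$, it fails on an open set of data (Theorem 3).
- We recover optimality in two senses: asymptotically for PIQR itself, in fixed dimension under Assumption 2 (Theorem 4), and exactly for a smoothed variant (Theorem 5).

The published proof of (S) is in a supplement to which we did not have access. None of our arguments depends on it.

### 1.3 Organization

Section 2 rewrites PIQR as an average of block minimizers, and Sect. 3 proves the corrected theorem. Section 4 presents the counterexamples. Section 5 states the two recovery results, and Sect. 6 concludes. The proofs of Theorems 3–5 are in the Supplementary Information at the end of this paper.

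## 2 The PIQR framework as an average of block minimizers

In this section, we fix notation and put the algorithm in the form used by all our proofs.

Let $y\in\mathbb R^n$ be the response and $X\in\mathbb R^{n\times p}$ the design matrix, with rows $x_i^{\mathrm T}$. Write $X^*=[\mathbf 1_n,X]$, with rows $a_i^{\mathrm T}=(1,x_i^{\mathrm T})$. For $0<\tau<1$, the check loss is
$$
\rho_\tau(u)=\{\tau-\mathbb I(u<0)\}u=\tfrac12|u|+(\tau-\tfrac12)u,
$$
and $\rho_\tau$ of a vector is the sum over its entries. For $\beta=(\beta_0,\dots,\beta_p)^{\mathrm T}$, put
$$
r_i(\beta)=y_i-a_i^{\mathrm T}\beta,\qquad L(\beta)=\rho_\tau(y-X^*\beta).
$$
The norm $\|\cdot\|$ is Euclidean.

The covariates are divided among $M$ machines, each holding at least one. Let $V_m\subset\mathbb R^{p+1}$ be the subspace of vectors supported on the coordinates of machine $m$. The intercept belongs to machine 1. Fix weights $w_m>0$ with $\sum_m w_m=1$. Given the residual $e^{(k)}=y-X^*\beta^{(k)}$, PIQR computes
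$$
\Delta_m\in\operatorname*{arg\,min}_{\Delta\in V_m}\rho_\tau\big(w_me^{(k)}-X^*\Delta\big),
\qquad
\beta^{(k+1)}=\beta^{(k)}+\sum_{m=1}^M\Delta_m. \tag{1}
$$
The minima exist because $\rho_\tau$ is continuous and coercive, and the attainable residuals form a closed affine set. A *run* is any infinite sequence satisfying (1), with ties resolved arbitrarily.

By positive homogeneity, the objective in (1) equals $w_mL(\beta^{(k)}+\Delta/w_m)$. With $z_m=\beta^{(k)}+\Delta_m/w_m$, iteration (1) is therefore the same as
$$
z_m\in\operatorname*{arg\,min}_{z\in\beta^{(k)}+V_m}L(z),
\qquad
\beta^{(k+1)}=\sum_{m=1}^M w_mz_m. \tag{2}
$$

## 3 The convergence theory of PIQR

In this section, we prove (D) and determine which points can be cluster points. Call $\beta^*$ a *blockwise minimizer* if $L(\beta^*)\le L(\beta^*+v)$ for every $m$ and every $v\in V_m$.

**Theorem 1** *For any data, quantile level and positive weights, every run of PIQR satisfies $L(\beta^{(k+1)})\le L(\beta^{(k)})$ for all $k$, and each of its cluster points is a blockwise minimizer. Conversely, every blockwise minimizer is a cluster point of some run.*

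***Proof*** Fix $m$ and $v\in V_m$. In (2), we have $L(z_m)\le L(\beta^{(k)}+v)$, and $L(z_l)\le L(\beta^{(k)})$ for $l\ne m$. Convexity gives
$$
L(\beta^{(k+1)})\le(1-w_m)L(\beta^{(k)})+w_mL(\beta^{(k)}+v). \tag{3}
$$
Taking $v=0$ proves descent. If a subsequence tends to $\beta^*$, then the whole monotone sequence $L(\beta^{(k)})$ tends to $L(\beta^*)$. Passing to the limit in (3) along the subsequence gives $L(\beta^*)\le L(\beta^*+v)$.

Conversely, a run started at a blockwise minimizer may take every $z_m$ equal to that point, and so remain there. □

Theorem 1 needs neither a rank condition nor unique local solutions. If $X^*$ has full column rank, the sublevel sets of $L$ are compact, so cluster points exist. If "stationary" in (S) is weakened to "stationary in each block separately", Theorem 1 proves the resulting statement without its eigenvalue hypothesis. With the usual meaning, the conclusion of (S) holds for all runs on a data set exactly when every blockwise minimizer is a global one.

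*Remark.* Fan et al. use equal weights, although they formally require only that the weights sum to one. A machine with zero weight returns $X^*\Delta_m=0$ and does not affect the residual, so (D) extends to nonnegative weights. Negative weights must be excluded. Take $p=M=2$, $\tau=1/2$ and $(w_1,w_2)=(3,-2)$. Let the columns of $X$ be nonzero with disjoint supports, and let $y$ be the first column. One step from zero changes the residual from $y$ to $-2y$, which doubles the loss.

## 4 Counterexamples for distributed QR and CQR

In this section, we show that a blockwise minimizer reached by PIQR need not be stationary. The hypothesis of (S) is the following.

**Assumption 1** There are constants $0<c\le C$ such that all eigenvalues of $n^{-1}X^{\mathrm T}X$ lie in $[c,C]$.

### 4.1 Results for QR

**Theorem 2** *Fix $\tau\in(0,1)$, a partition of $p$ covariates over $M\ge2$ machines, and positive weights. There are data sets with arbitrarily large $n$, satisfying Assumption 1 with constants independent of $n$, with the following property. PIQR started at zero has unique local solutions and remains at zero, although $L(0)>0=\min L$.*

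***Proof*** Label the covariates so that the first two lie on different machines. Let $u_1,\dots,u_p$ be the standard basis of $\mathbb R^p$. Put $\kappa=\min(\tau,1-\tau)$, and choose an integer $K$ with $\kappa(K+1)>1$. The observations $(x,y)$ are

- the pair $\pm(u_1+u_2,\,2)$;
- $K$ copies of the pair $\pm(u_1-u_2,\,0)$;
- the pair $\pm(u_j,\,0)$ for each $j\ge3$.

The eigenvalues of $X^{\mathrm T}X$ belong to $\{2,4,4K\}$. The columns of $X$ sum to zero, so $X^*$ also has full column rank. Since $y_i=x_{i1}+x_{i2}$ for all $i$, we have $\min L=0$.

A pair of opposite observations has residuals of the form $r-\beta_0$ and $-r-\beta_0$. As $|1-2\tau|=1-2\kappa$, its loss is
$$
\phi(r,\beta_0)=\max(|r|,|\beta_0|)+(1-2\tau)\beta_0\ \ge\ 2\kappa\max(|r|,|\beta_0|).
$$
Thus
$$
L(\beta)=\phi(2-\beta_1-\beta_2,\beta_0)+K\phi(\beta_1-\beta_2,\beta_0)+\sum_{j\ge3}\phi(\beta_j,\beta_0),
$$
and $L(0)=2$.

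Suppose $\beta_1\beta_2=0$, and put $s=\max(|\beta_0|,|\beta_1|+|\beta_2|)$. The first term of $L(\beta)$ is at least $2-s-(1-2\kappa)s$, and the second is at least $2\kappa Ks$. Hence
$$
L(\beta)\ge2+2\{\kappa(K+1)-1\}s+2\kappa\sum_{j\ge3}|\beta_j|
\qquad\text{whenever }\beta_1\beta_2=0. \tag{4}
$$
Every $\beta\in V_m$ has $\beta_1\beta_2=0$, so zero is the unique minimizer of $L$ on each $V_m$. By (2), the run stays at zero. Repeating the whole data set multiplies $L$ by a constant and leaves $n^{-1}X^{\mathrm T}X$ unchanged, which gives arbitrarily large $n$. □

Theorem 2 disproves (S). For $p=2$, $\tau=1/2$ and $K=2$, the example has six observations and
$$
L(\beta)=\max(|2-\beta_1-\beta_2|,|\beta_0|)+2\max(|\beta_1-\beta_2|,|\beta_0|).
$$
The loss falls from 2 to 0 along the segment from the origin to $(0,1,1)$, but it rises whenever one machine moves alone. The sum of the local objectives in (1) is an upper bound for the loss and agrees with it at zero increment. This suffices for descent. It does not give stationarity, because the upper bound can increase in a direction in which the loss decreases.

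The example has repeated observations and exactly zero residuals. The failure does not depend on these coincidences.

**Theorem 3** *Let $p=M=2$, $\tau=1/2$ and $w_1=w_2=1/2$. For every even $n\ge4$, there is a nonempty open set of data $(X,y)$ on which $X^*$ has full column rank and every run started at zero is bounded and has no stationary cluster point.*

***Proof*** See Sect. S.1 of the Supplementary Information. □

In this setting, (S) therefore fails with positive probability whenever the data have an everywhere positive joint density. A linear model with nondegenerate Gaussian covariates and errors is one example.

### 4.2 Results for CQR

CQR minimizes $\sum_{s=1}^S\rho_{\tau_s}(y-\alpha_s\mathbf 1_n-Xb)$ over intercepts $\alpha_1,\dots,\alpha_S$ and a common slope $b\in\mathbb R^p$. In Algorithm 2 of Fan et al., machine $m$ fits a CQR to $w_m(y-Xb^{(k)})$, using its own covariates and $S$ temporary intercepts. Only the slope increments are retained, and the final intercepts are sample quantiles of the residuals. Their Theorem 2 asserts stationarity of cluster points under Assumption 1 when $n$ is large enough.

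**Corollary 1** *Fix $\tau_1,\dots,\tau_S\in(0,1)$, a partition over $M\ge2$ machines, and positive weights. There are data sets with arbitrarily large $n$, satisfying Assumption 1 with fixed constants, on which this algorithm started at $b^{(0)}=0$ keeps $b^{(k)}=0$. No point with zero slope is stationary for the CQR loss on these data.*

***Proof*** Use the data of Theorem 2, with $K$ large enough for all $S$ levels. Inequality (4) allows an arbitrary intercept, so it applies at every level on every machine. After rescaling by $w_m$ as in (2), it shows that each local problem is solved uniquely by zero. It also shows that every point with zero slope has CQR loss at least $2S$. The slope $u_1+u_2$ with zero intercepts has loss zero. Repetition of the data again gives arbitrarily large $n$. □

## 5 The recovery of optimality

In this section, we give two ways to obtain the guarantee that (S) was meant to provide. The first keeps the algorithm and asks for statistical accuracy. The second asks for exact minimization and changes the local loss.

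### 5.1 Asymptotic equivalence to the QR estimator

**Assumption 2** The dimension $p$ is fixed, and the pairs $(x_i,y_i)$ are independent and identically distributed with $E\|x_1\|^2<\infty$. We have $y_i=a_i^{\mathrm T}\beta_\tau+\epsilon_i$ with $P(\epsilon_i<0\mid x_i)=\tau$. The errors have conditional densities $f(\cdot\mid x)$ that are bounded by a common constant and continuous at zero. The matrix $D=E\{f(0\mid x_1)a_1a_1^{\mathrm T}\}$ is positive definite.

Write $\psi(u)=\tau-\mathbb I(u<0)$ and $W_n=n^{-1/2}\sum_i\psi(\epsilon_i)a_i$.

**Theorem 4** *Under Assumption 2, for every $\delta>0$, with probability tending to one, all blockwise minimizers $\beta^*$ satisfy*
$$
\big\|\sqrt n(\beta^*-\beta_\tau)-D^{-1}W_n\big\|<\delta .
$$

***Proof*** See Sect. S.2 of the Supplementary Information. □

An exact QR estimator is itself a blockwise minimizer. Theorems 1 and 4 thus place every cluster point of PIQR within $o_P(n^{-1/2})$ of it, uniformly over initial values, positive weights and choices of local solutions. In particular, the two have the same limiting normal distribution.

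### 5.2 A smoothed variant of PIQR

For $h>0$, define
$$
L_h(\beta)=\sum_{i=1}^n\Big\{\tfrac12\sqrt{r_i(\beta)^2+h^2}+(\tau-\tfrac12)r_i(\beta)\Big\}.
$$
*Smoothed PIQR* is iteration (2) with $L_{h_k}$ in place of $L$ at step $k$. Machine $m$ still needs only its own columns and $e^{(k)}$. It still returns the local residual $w_m(y-X^*z_m)$, so the communication per step is unchanged.

**Theorem 5** *Let the weights be positive, and let $h_k>0$ decrease to zero with $\sum_kh_k=\infty$, for example $h_k=1/(k+1)$. For any data, quantile level and initial value, smoothed PIQR satisfies $L(\beta^{(k)})\to\min L$. Hence every cluster point is a stationary point of the original check loss.*

***Proof*** See Sect. S.3 of the Supplementary Information. □

The quantity that decreases in this variant is $L_{h_k}(\beta^{(k)})$. The central machine can also evaluate $L(\beta^{(k)})$ from the residual. If the reported estimate is the iterate with the smallest check loss so far, the reported sequence satisfies both (D) and the conclusion of (S), with no assumption on the design.

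## 6 Conclusion and discussion

PIQR averages exact block minimizers. For positive weights, this observation and convexity give descent and blockwise optimality of cluster points. The published claims of stationarity, for both QR and CQR, are false under the stated eigenvalue condition.

This is compatible with the good accuracy reported by Fan et al., since under Assumption 2 the optimization error is of smaller order than the sampling error. Theorem 4 concerns fixed $p$, however, and gives no guarantee when $p$ is comparable to $n$. Theorem 5 gives no rate, so it does not show that smoothing preserves the low iteration counts observed for PIQR. We leave both questions open.

## Supplementary Information

### S.1 Proof of Theorem 3

Put $\sigma_i=(-1)^i$ and $B=\{\beta\in\mathbb R^3:\|\beta\|_1\le1\}$. For any data set, define
$$
H(\beta)=|r_1(\beta)|+|r_2(\beta)|,\qquad
N(v)=|a_1^{\mathrm T}v|+|a_2^{\mathrm T}v|,\qquad
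\ell(\beta)=\sum_{i\ge3}\sigma_ir_i(\beta).
$$
The function $\ell$ is affine, and $N(z-z')\le H(z)+H(z')$. Let $U$ be the set of data for which $X^*$ has full column rank and

1. $\sigma_ir_i>0$ on $B$ for all $i\ge3$;
2. $\|v\|_1<N(v)$ and $|\ell(v)-\ell(0)|<N(v)/5$ for all nonzero $v\in V_1\cup V_2$;
3. $7H(0)<1$ and $L(0,1,1)<\min_BL$.

By homogeneity, condition 2 need only be checked for unit vectors. All three conditions are then strict inequalities between continuous functions on compact sets, so $U$ is open.

To see that $U$ is nonempty, take the observations
$$
x_1=-x_2=(3n,-3n)^{\mathrm T},\quad y_1=y_2=0,\qquad
x_i=\sigma_i(1,1)^{\mathrm T},\quad y_i=2\sigma_i\quad(i\ge3).
$$
Here $X$ has rank two and its columns sum to zero, so $X^*$ has rank three. On $B$ we have $\sigma_ir_i\ge1$ for $i\ge3$, while $H(0)=L(0,1,1)=0$. This gives conditions 1 and 3. For $v\in V_1\cup V_2$, we have $v_1v_2=0$, so
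$$
N(v)=2\max\{|v_0|,\,3n(|v_1|+|v_2|)\},\qquad
|\ell(v)-\ell(0)|=(n-2)(|v_1|+|v_2|).
$$
This gives condition 2.

Now fix data in $U$. We show that one step of PIQR preserves the inequality
$$
\|\beta\|_1+7H(\beta)\le1, \tag{5}
$$
which holds at zero by condition 3. Suppose that $\beta$ satisfies (5), and let $z_m$ minimize $L$ on $\beta+V_m$. We have $2L\ge H+\ell$ everywhere, with equality on $B$ by condition 1. Every $z\in B\cap(\beta+V_m)$ therefore satisfies
$$
H(z_m)+\ell(z_m)\le2L(z_m)\le2L(z)=H(z)+\ell(z).
$$
Condition 2 now gives $H(z_m)-H(z)\le\{H(z_m)+H(z)\}/5$, that is,
$$
H(z_m)\le\tfrac32H(z). \tag{6}
$$

For $m=2$, take $z=\beta$ to obtain $H(z_2)\le\frac32H(\beta)$.

For $m=1$, the map $v\mapsto(a_1^{\mathrm T}v,a_2^{\mathrm T}v)$ is injective on the two-dimensional space $V_1$ by condition 2, and hence onto $\mathbb R^2$. So some $z\in\beta+V_1$ has $H(z)=0$. It satisfies $\|z-\beta\|_1\le N(z-\beta)=H(\beta)$, and lies in $B$ by (5). Thus (6) gives $H(z_1)=0$.

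The next iterate $\beta^+=(z_1+z_2)/2$ consequently satisfies
$$
H(\beta^+)\le\tfrac34H(\beta),\qquad
\|\beta^+-\beta\|_1\le\tfrac12\sum_{m=1}^2\{H(z_m)+H(\beta)\}\le\tfrac74H(\beta).
$$
Since $\frac74+7\cdot\frac34=7$, inequality (5) holds at $\beta^+$. The run therefore stays in the compact set $B$, which contains no minimizer of $L$ by condition 3. □

### S.2 Proof of Theorem 4

We use the convexity lemma of Pollard (1991): if random convex functions on $\mathbb R^d$ converge in probability at each point to a finite nonrandom function, then the convergence is uniform in probability on each compact set.

*Step 1: blockwise minimizers are nearly stationary.* Let $\beta^*$ be a blockwise minimizer. Put $Z=\{i:r_i(\beta^*)=0\}$ and $g=\sum_{i\notin Z}\psi(r_i(\beta^*))a_i$. The terms of $L$ outside $Z$ are convex, and they are affine near $\beta^*$. For the terms in $Z$, use $0\le\rho_\tau(u)\le|u|$. We obtain
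$$
-g^{\mathrm T}v\ \le\ L(\beta^*+v)-L(\beta^*)\ \le\ -g^{\mathrm T}v+\sum_{i\in Z}|a_i^{\mathrm T}v|,
$$
where the left inequality holds for all $v$ and the right one for small $v$. The middle term is nonnegative when $v$ is a multiple of a coordinate vector. Taking small multiples of both signs gives $|g_j|\le\sum_{i\in Z}|a_{ij}|$ for every $j$. Hence $\|g\|\le\sum_{i\in Z}\|a_i\|$.

Given $X$, any $p+2$ responses have a joint density. They lie with probability zero in the column space of the corresponding $p+2$ rows of $X^*$. Almost surely, then, no $\beta$ has more than $p+1$ zero residuals. It follows that, simultaneously for all blockwise minimizers $\beta^*$ and all $\beta$,
$$
L(\beta^*)-L(\beta)\le\eta_n\sqrt n\,\|\beta^*-\beta\|,
\qquad
\eta_n=(p+1)n^{-1/2}\max_i\|a_i\|. \tag{7}
$$
The finite second moment gives $nP(\|a_1\|>\varepsilon\sqrt n)\to0$ for each $\varepsilon>0$. So $\eta_n\to0$ in probability.

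*Step 2: the loss is locally quadratic.* Let $G_n(t)=L(\beta_\tau+t/\sqrt n)-L(\beta_\tau)$. Integrating the derivative of $\rho_\tau$ gives Knight's identity,
$$
G_n(t)+W_n^{\mathrm T}t=\sum_{i=1}^nR_i,\qquad
R_i=\int_0^{a_i^{\mathrm T}t/\sqrt n}\{\mathbb I(\epsilon_i<u)-\mathbb I(\epsilon_i<0)\}\,du .
$$
For fixed $t$, dominated convergence, with a constant multiple of $(a_1^{\mathrm T}t)^2$ as the bound, yields
$$
nER_1\to\tfrac12t^{\mathrm T}Dt,\qquad
nER_1^2\le E\big[(a_1^{\mathrm T}t)^2\,\mathbb I\{|\epsilon_1|\le|a_1^{\mathrm T}t|/\sqrt n\}\big]\to0 .
$$
By Chebyshev's inequality and the convexity lemma,
$$
G_n(t)=-W_n^{\mathrm T}t+\tfrac12t^{\mathrm T}Dt+o_P(1) \tag{8}
$$
uniformly on compact sets.

*Step 3: comparison.* The quadratic in (8) is minimized at $t_n=D^{-1}W_n$. This point is bounded in probability, because $W_n$ has mean zero and a fixed finite covariance. Let $\lambda>0$ be the smallest eigenvalue of $D$. By (8), with probability tending to one, $G_n(t)-G_n(t_n)\ge\lambda\delta^2/4$ on the sphere $\|t-t_n\|=\delta$. Convexity extends this to
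$$
G_n(t)-G_n(t_n)\ge\tfrac14\lambda\delta\,\|t-t_n\|\qquad\text{whenever }\|t-t_n\|\ge\delta .
$$
For $t^*=\sqrt n(\beta^*-\beta_\tau)$, inequality (7) gives $G_n(t^*)-G_n(t_n)\le\eta_n\|t^*-t_n\|$. With probability tending to one, we also have $\eta_n<\lambda\delta/4$. The two bounds then force $\|t^*-t_n\|<\delta$ for every blockwise minimizer. □

### S.3 Proof of Theorem 5

Let $\Lambda>0$ be the largest eigenvalue of $X^{*\mathrm T}X^*$. The function $L_h$ is convex, is nondecreasing in $h$, and satisfies
$$
L\le L_h\le L+\frac{nh}2,\qquad \nabla^2L_h\preceq\frac{\Lambda}{2h}I .
$$
The local minima exist for the same reason as in Sect. 2, as does a global minimizer $\hat\beta$ of $L$.

Put $F_k=L_{h_k}(\beta^{(k)})$ and $g_k=\nabla L_{h_k}(\beta^{(k)})$, and let $g_{km}$ be the projection of $g_k$ onto $V_m$. Compare $z_m$ with the point $\beta^{(k)}-(2h_k/\Lambda)g_{km}$. The Hessian bound gives $L_{h_k}(z_m)\le F_k-h_k\|g_{km}\|^2/\Lambda$. By convexity and $h_{k+1}\le h_k$,
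$$
0\le F_{k+1}\le F_k-\frac{\min_mw_m}{\Lambda}\,h_k\|g_k\|^2 .
$$
Thus $F_k$ is nonincreasing and $\sum_kh_k\|g_k\|^2<\infty$. Since $\sum_kh_k=\infty$, a subsequence of $g_k$ tends to zero.

The bound $L(\beta^{(k)})\le F_0$ shows that $X^*\beta^{(k)}$ is bounded. Hence the projection of $\beta^{(k)}-\hat\beta$ onto the row space of $X^*$ has norm at most some constant $R$. The gradient $g_k$ lies in that row space, so convexity gives
$$
\min L\le L(\beta^{(k)})\le F_k
\le L_{h_k}(\hat\beta)+g_k^{\mathrm T}(\beta^{(k)}-\hat\beta)
\le\min L+\frac{nh_k}2+R\|g_k\| .
$$
The right side tends to $\min L$ along the subsequence. By monotonicity, the whole sequence $F_k$ tends to $\min L$, and so does $L(\beta^{(k)})$. Continuity of $L$ gives the claim about cluster points. □
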